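# On the R-order of multipoint root-solvers with memory: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Džunić and Petković gave lower bounds for the R-order of the Kung–Traub and Zheng–Li–Huang $n$-point families with a self-correcting parameter. We give one short, self-contained proof of all these bounds, for a simple zero of a sufficiently smooth real function and a sufficiently close initial approximation. The update of the parameter is treated as one more interpolation step. After a change of scale, each new error is at most the product of the errors at the nodes used, and the order follows by adding exponents. The proof also shows that the iterations are well defined, and it covers every nonempty choice of nodes from the previous iteration.

*MSC:* 65H05

*Keywords:* Nonlinear equations; Multipoint methods; Methods with memory; R-order; Interpolation

## 1. Introduction

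Multipoint methods for solving $f(x)=0$ reach high orders of convergence by evaluating $f$ several times per iteration; the classical reference is Traub's book [1]. The derivative free families of Kung and Traub [2] and of Zheng, Li and Huang [3] attain the order $2^n$ with $n+1$ evaluations. Kung and Traub conjectured that no method without memory does better; a proof is given in Colbrook's recent preprint [4].

Both families contain a free parameter. Extending an idea of Traub, Džunić and Petković [5] recalculated it in each iteration from an interpolating polynomial of degree one, two or three. Their main result [5, Theorems 2–4] gives lower bounds, all greater than $2^n$, for the local R-order at a simple zero. The purpose of this paper is to prove that result more simply.

The proof in [5] starts from the asymptotic error relations of [2,3] and tracks their dependence on the parameter. It then postulates relations of the form $\varepsilon_{k+1}\sim A\varepsilon_k^r$ for the errors of the iterates and of the intermediate approximations, and solves a nonlinear system for the exponents in each case. Later papers, such as [6], proceed in the same way. Another established approach represents given error recurrences by a matrix and applies a theorem on its spectral radius. See Rice [7], Herzberger [8] and Schmidt [9], and [10] for a recent application.

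Our proof rests on three observations:

(1) the point produced by the self-correcting parameter is itself the result of a Zheng–Li–Huang step, so the parameter needs no analysis of its own;

(2) in a suitable scale, every step satisfies a product inequality with constant 1, and this inequality supplies the hypothesis needed for the next step;

(3) the exponents in the resulting bounds double from step to step, so that all cases reduce to one equation in one unknown.

We use no asymptotic error relation, no assumption that an order exists, and no matrix theorem. The only analytic tools are the mean value theorem and the remainder of polynomial interpolation.

The individual estimates are not new. The product estimate for inverse interpolation is classical [1,2] (see also [11]), and our estimate of the direct step follows the splitting used by Sidi [12]. Error relations of product type also occur in [3,13]. Bounding coupled errors by powers of a single sequence is the idea behind the matrix approach, and our weights play the role of its positive eigenvector. The contribution here is the reduction (1)–(3).

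Sections 2 and 3 describe the families without and with memory. Section 4 contains the entire convergence proof. Section 5 gives an example in which the product inequalities are equalities.

## 2. The two families without memory

Let $\alpha$ be a simple zero of a real function $f$. For distinct nodes $z_0,\dots,z_m$ with $m\ge1$, let $\mathcal R$ and $N$ be the polynomials of degree at most $m$ such that $\mathcal R(f(z_i))=z_i$ and $N(z_i)=f(z_i)$. We define the *inverse step* and the *direct step* by

$$
\Phi(z_0,\dots,z_m)=\mathcal R(0),\qquad 
\Psi(z_0;z_1,\dots,z_m)=z_0-\frac{f(z_0)}{N'(z_0)} .
$$

For $m=1$ both are the secant step.

Fix $n\ge1$. In either family, the $k$-th iteration starts from the pair

$$
y_{k,0}=x_k,\qquad y_{k,-1}=x_k+\gamma_k f(x_k), \tag{1}
$$

calculates $y_{k,1},\dots,y_{k,n}$, and sets $x_{k+1}=y_{k,n}$. In the methods without memory, $\gamma_k$ is a nonzero constant.

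*The Kung–Traub (K–T) family* takes

$$
y_{k,j}=\Phi(y_{k,j-1},y_{k,j-2},\dots,y_{k,-1})\qquad(j=1,\dots,n). \tag{2}
$$

*The Zheng–Li–Huang (Z–L–H) family* takes

$$
y_{k,j}=\Psi(y_{k,j-1};y_{k,j-2},\dots,y_{k,-1})\qquad(j=1,\dots,n). \tag{3}
$$

Writing $N$ in Newton's form turns (3) into the divided difference formulae of [3,5].

We shall use the standard remainder formulae. Let $g$ be of class $C^{m+1}$ on an interval containing $t$ and distinct points $t_0,\dots,t_m$. If $p$ has degree at most $m$ and interpolates $g$ at $t_0,\dots,t_m$, then

$$
g(t)-p(t)=\frac{g^{(m+1)}(\xi)}{(m+1)!}\prod_{i=0}^m(t-t_i),\qquad
g'(t_0)-p'(t_0)=\frac{g^{(m+1)}(\eta)}{(m+1)!}\prod_{i=1}^m(t_0-t_i) \tag{4}
$$

for some $\xi,\eta$ in that interval. Both follow from Rolle's theorem applied to $g(s)-p(s)-c\prod_{i=0}^m(s-t_i)$, with $c$ chosen to give an additional zero at $t$ or a double zero at $t_0$, respectively.

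## 3. The families with memory

Fix a nonempty set $J\subseteq\{-1,0,\dots,n-1\}$ and an initial parameter $\gamma_0\ne0$. The *families with memory* are given by (1) and either (2) or (3), with

$$
\gamma_{k+1}=-\frac1{N'(x_{k+1})}, \tag{5}
$$

where $N$ has degree at most $|J|$ and interpolates $f$ at $x_{k+1}$ and at the points $y_{k,j}$, $j\in J$. The three methods of [5] are:

(I) the secant approach, $J=\{j\}$ with $0\le j\le n-1$;

(II) quadratic interpolation, $J=\{n-2,n-1\}$ with $n\ge2$;

(III) cubic interpolation, $J=\{n-3,n-2,n-1\}$ with $n\ge2$.

Substituting (5) into (1) gives

$$
y_{k+1,-1}=\Psi\big(y_{k,n};\,(y_{k,j})_{j\in J}\big). \tag{6}
$$

Thus the parameter disappears: after the initial pair, every new point comes from an inverse step or a direct step.

If a calculated point equals $\alpha$, the process stops and the remaining $x_k$ are set equal to $\alpha$.

## 4. R-order of convergence

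We shall prove an estimate $|x_k-\alpha|\le C\theta^{r^k}$ with $0<\theta<1$. It implies $|x_k-\alpha|^{1/p^k}\to0$ for $1<p<r$, so that the R-order in the sense of Ortega and Rheinboldt [14] is at least $r$.

Throughout this section, $M=\max\{n,|J|\}$ and $f$ is of class $C^{M+1}$ near its simple zero $\alpha$. We measure errors on the scale

$$
e(z)=K|z-\alpha|,
$$

where $K$ is provided by the following lemma.

**Lemma 1.** *For every sufficiently large $K$ the following holds. Let $1\le m\le M$, and let $z_0,\dots,z_m$ be distinct points with $e(z_i)<1$. Then $z^+$ is well defined and*

$$
e(z^+)\le e(z_0)\,e(z_1)\cdots e(z_m)
$$

*in each of the two cases*

(a) $z^+=\Phi(z_0,\dots,z_m)$;

(b) $z^+=\Psi(z_0;z_1,\dots,z_m)$, *provided that* $e(z_0)\le e(z_1)\cdots e(z_m)$.

**Proof.** Fix a compact interval $V$ centred at $\alpha$ on which $f$ is of class $C^{M+1}$ and $f'\neq0$. The inverse function $\mathcal F$ is then of class $C^{M+1}$ on $f(V)$. Take $K\ge1$ so large that $e(z)<1$ implies $z\in V$, and put $P=e(z_1)\cdots e(z_m)<1$. Below, $O(\cdot)$ denotes a bound in absolute value whose constant depends only on $f$, $V$ and $M$.

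(a) The values $f(z_i)$ are distinct, and $f(z_i)=O(e(z_i)/K)$. The first formula in (4) gives

$$
z^+-\alpha=\mathcal R(0)-\mathcal F(0)=O\Big(\prod_{i=0}^m|f(z_i)|\Big)=O\big(e(z_0)P/K^{2}\big).
$$

(b) For $i\ge1$ we have $e(z_0)\le P\le e(z_i)$, so $|z_0-\alpha|\le P/K$ and $|z_0-z_i|\le2e(z_i)/K$. Write $f(z_0)=f'(\zeta)(z_0-\alpha)$ with $\zeta$ between $z_0$ and $\alpha$. The mean value theorem and the second formula in (4) give

$$
f'(\zeta)=f'(z_0)+O(P/K),\qquad N'(z_0)=f'(z_0)+O(P/K).
$$

Hence $|N'(z_0)|\ge\frac12\min_V|f'|$ for large $K$, and

$$
z^+-\alpha=(z_0-\alpha)\,\frac{N'(z_0)-f'(\zeta)}{N'(z_0)}=O\big(e(z_0)P/K^2\big).
$$

In both cases $e(z^+)\le (C/K)\,e(z_0)P$, with $C$ independent of $K$ and of the nodes. It remains to take $K\ge C$. □

Fix such a $K$ and write $e_{k,j}=e(y_{k,j})$. Let $x_0$ be so close to $\alpha$ that $e_{0,0}<1$ and $e_{0,-1}<1$. We need only consider points calculated before the process reaches $\alpha$, so all errors below are positive.

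*The product inequalities.*

We show that every step of either family is well defined and that

$$
e_{k,j}\le e_{k,-1}\,e_{k,0}\cdots e_{k,j-1}\qquad(j=1,\dots,n), \tag{7}
$$

$$
e_{k+1,-1}\le e_{k,n}\prod_{j\in J}e_{k,j}. \tag{8}
$$

Suppose that $y_{k,-1}$ and $y_{k,0}$ are distinct and have errors less than 1. This is true for $k=0$, since $\gamma_0f(x_0)\ne0$.

Both families begin with the secant step, so Lemma 1(a) gives (7) for $j=1$. Assume (7) up to some index $j$. Then $e_{k,j}$ is strictly smaller than each of $e_{k,-1},\dots,e_{k,j-1}$, so the nodes remain distinct and their errors remain below 1. Moreover, (7) is exactly the proviso of Lemma 1(b) for $z_0=y_{k,j}$, and it stays true when factors are dropped from its right-hand side.

Lemma 1 therefore applies to the next step, which is (2) or (3) if $j<n$, and (6) if $j=n$. This proves (7) and (8). Since $J$ is nonempty, (8) gives $e_{k+1,-1}<e_{k+1,0}<1$, and our supposition holds for $k+1$.

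*The exponents.*

Introduce the weights

$$
w_{-1}=1-\frac{2^{n-1}}r,\qquad w_0=\frac{2^{n-1}}r,\qquad w_j=2^{j-1}\quad(j=1,\dots,n), \tag{9}
$$

which are positive for $r\ge 2^n$, and let $r>2^n$ be the solution of

$$
r=2^n+\sum_{j\in J}w_j. \tag{10}
$$

There is exactly one such solution. Indeed, the left-hand side minus the right-hand side is negative at $r=2^n$ and has derivative at least $1-2^{n-1}/r^2\ge\frac34$ on $[2^n,\infty)$.

Put $t_k=t^{r^k}$, with $t\in(0,1)$ so close to 1 that

$$
e_{k,-1}\le t_k^{\,w_{-1}},\qquad e_{k,0}\le t_k^{\,w_0} \tag{11}
$$

holds for $k=0$. Assume (11) for some $k$. Since $w_{-1}+w_0+\dots+w_{j-1}=w_j$ for $j\ge1$, inequality (7) gives $e_{k,j}\le t_k^{\,w_j}$ for all $j\le n$. By (8) and (10),

$$
e_{k+1,0}=e_{k,n}\le t_k^{\,2^{n-1}}=t_{k+1}^{\,w_0},\qquad
e_{k+1,-1}\le t_k^{\,2^{n-1}+(r-2^n)}=t_{k+1}^{\,w_{-1}}.
$$

Thus (11) holds for every $k$. Taking $C=1/K$ and $\theta=t^{w_0}$, we have proved the following theorem.

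**Theorem 1.** *Let $n\ge1$, $\emptyset\ne J\subseteq\{-1,\dots,n-1\}$ and $\gamma_0\neq0$. Let $f$ be of class $C^{M+1}$ near a simple zero $\alpha$, where $M=\max\{n,|J|\}$. If $x_0$ is sufficiently close to $\alpha$, then the K–T and Z–L–H iterations with the parameter (5) are well defined as long as they have not reached $\alpha$, and*

$$
|x_k-\alpha|\le C\theta^{r^k}\qquad(k=0,1,\dots)
$$

*for some $C>0$ and $\theta\in(0,1)$, where $r>2^n$ is determined by (9) and (10). In particular, their R-order is at least $r$.*

*Methods (I), (II) and (III).*

It remains to insert the sets $J$ of Section 3 into (10). This is done in Table 1.

**Table 1.** Equation (10) and its solution for the methods of [5].

| Method | Case | $J$ | Equation (10) | $r$ |
|---|---|---|---|---|
| (I) | $1\le j\le n-1$ | $\{j\}$ | $r=2^n+2^{j-1}$ | $2^n+2^{j-1}$ |
| (I) | $j=0$ | $\{0\}$ | $r=2^n+2^{n-1}/r$ | $2^{n-1}\big(1+\sqrt{1+2^{1-n}}\big)$ |
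| (II) | $n\ge3$ | $\{n-2,n-1\}$ | $r=2^n+2^{n-2}+2^{n-3}$ | $11\cdot2^{n-3}$ |
| (II) | $n=2$ | $\{0,1\}$ | $r=5+2/r$ | $\frac12(5+\sqrt{33})$ |
| (III) | $n\ge4$ | $\{n-3,n-2,n-1\}$ | $r=2^n+2^{n-2}+2^{n-3}+2^{n-4}$ | $23\cdot2^{n-4}$ |
| (III) | $n=3$ | $\{0,1,2\}$ | $r=11+4/r$ | $\frac12(11+\sqrt{137})$ |
| (III) | $n=2$ | $\{-1,0,1\}$ | $r=4+1+1$ | $6$ |

We have thus obtained all the assertions of [5, Theorems 2–4].

**Theorem 2** (Džunić and Petković). *Let $f$ be of class $C^{n+1}$ near a simple zero $\alpha$ (of class $C^4$ for method (III) with $n=2$), and let $\gamma_0\ne0$. If $x_0$ is sufficiently close to $\alpha$, then the K–T and Z–L–H families with memory given by method (I), (II) or (III) converge to $\alpha$ with R-order at least the value $r$ in Table 1.*

**Remark 1.** The derivatives required in Theorem 2 are those already used in [5]. The error relations there involve $f^{(n+1)}$, and the analysis of method (III) involves $f^{(4)}$.

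**Remark 2.** If $J$ contains both or neither of the indices $-1$ and $0$, even the weights can be dispensed with. Put $u_k=e_{k,-1}e_{k,0}$. Then (7) gives $e_{k,j}\le u_k^{2^{j-1}}$ for $j\ge1$, and (8) gives

$$
u_{k+1}\le e_{k,n}^2\prod_{j\in J}e_{k,j}\le u_k^{\,r}.
$$

This accounts for the four rows of Table 1 with integer orders. The square roots occur where $J$ contains only one of these two indices.

**Remark 3.** If all points of the previous iteration are used, (10) gives $r=2^n+2^{n-1}$ for $f$ of class $C^{n+2}$. For $n=3$ this is the bound 12 for interpolation of degree four, stated without proof in [5, Remark 4].

## 5. A numerical example

Let $f(x)=x/(1-x)$ and $\alpha=0$. For distinct nodes $z_0,\dots,z_m\in(0,1)$, put $s_i=f(z_i)$, so that $z_i=s_i/(1+s_i)$. The polynomial $(1+s)\mathcal R(s)-s$ has degree at most $m+1$, vanishes at every $s_i$, and equals 1 at $s=-1$. It is therefore $\prod_{i}(s_i-s)/(s_i+1)$, and setting $s=0$ gives

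$$
\Phi(z_0,\dots,z_m)=z_0z_1\cdots z_m.
$$

Consider the K–T family with method (I), started from two distinct points of $(0,1)$. Here (6) is a secant step, so (7) and (8) are equalities with $K=1$. For small $t>0$, the induction for (11) then holds with all inequalities reversed. The R-order in this example is therefore exactly $r$.

Table 2 lists the exact iterates for $x_0=10^{-1}$ and $\gamma_0=-0.81$, for which $y_{0,-1}=10^{-2}$.

**Table 2.** The K–T family with method (I) for $f(x)=x/(1-x)$, where $x_k=10^{-a_k}$.

| $n$ | $j$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_4/a_3$ | $r$ |
|---|---|---|---|---|---|---|---|
| 2 | 0 | 6 | 26 | 116 | 516 | 4.448 | 4.449 |
| 2 | 1 | 6 | 30 | 150 | 750 | 5 | 5 |
| 3 | 0 | 12 | 100 | 848 | 7184 | 8.472 | 8.472 |
| 3 | 1 | 12 | 108 | 972 | 8748 | 9 | 9 |
| 3 | 2 | 12 | 120 | 1200 | 12000 | 10 | 10 |

In conclusion, the two inequalities (7) and (8) show at once that both families are locally well defined, that they converge, and that they satisfy all the order bounds of [5]. For the K–T family with method (I), the example shows that these bounds cannot be raised.
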